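# Position-Aware Multinomial Logit Bandits with Ordinal Position Effects: The Minimax Regret of Every Page Layout

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dynamic assortment selection and positioning under the multinomial logit (MNL) model with $N$ products, $K$ positions and $T$ customers. Each product–position pair has its own unknown attraction. We assume only that no product loses attraction by moving to a better position, where "better" is a partial order that we call the layout. For every layout, every horizon and $N\ge 4K$, we determine the minimax regret up to a factor $O(\log^4(NT))$. It is $T$ times the value of an explicit convex program, and a polynomial-time policy attains it. For a ranked list the rate is $\min\{T,\,N^{1/3}T^{2/3},\,\sqrt{KNT}\}$, so the length of the list is irrelevant until $T\approx K^3N$. A grid has an additional $N^{1/4}T^{3/4}$ phase. The policy gives each position a random shortlist of products and runs an upper confidence bound (UCB) algorithm on the shortlisted pairs. Its analysis rests on a sparsification lemma for matchings in partial orders. For lists and parallel carousels, a second policy attains the optimal rate without knowing the order.

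## 1. Introduction

An online platform decides which products to show and where to show them, and it must learn the effect of both decisions from sales. Chen, Dai, Lyu, and Zhou (2026) study this problem under two MNL models. In the *multiplicative* model, product $i$ has attraction $v_i\theta_k$ at position $k$, and the regret is of order $\sqrt{NT}$ when $\theta$ is known. In the *general* model, the attractions $v_{ik}$ are arbitrary, and the minimax regret is of order $\sqrt{KNT}$. They motivate the general model with hotel search data, in which high-tier and low-tier hotels respond differently to rank.

Passing from the first model to the second drops two assumptions. One is cardinal: all products lose the same fraction of their attraction when moved down the page. The other is ordinal: all products agree on which positions are better. Differences in sensitivity to rank contradict only the first. The $\sqrt{KNT}$ lower bound also discards the second, since it gives different products different favorite positions.

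We ask what the ordinal assumption is worth on its own. *If products respond to position in arbitrary ways but agree on which positions are better, what is the minimax regret, and how does it depend on the shape of the page?* A list orders all its positions. A grid orders them along rows and columns, and a page of carousels orders them within each carousel. We therefore allow any partial order.

Such a model still has $NK$ free parameters. It is nevertheless easier to learn, because most pairs never need to be tried. Starting from the optimal display, one can drop a few products and move the others to slightly better positions. There are so many ways to do this that a sparse random set of pairs contains one of them.

### 1.1. Our Contributions

**The minimax regret of every layout.** For a layout $P$ we define a convex program with value $\Gamma_P(N/T)$. Our policy SL-UCB has regret $O(\log^4(2NT))\cdot T\,\Gamma_P(N/T)$ (Theorem 1). When $N\ge4K$, every policy has worst-case regret at least $T\,\Gamma_P(N/T)/250$ (Theorem 2). The general model of Chen et al. (2026) is the case in which no two positions are comparable.

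**Explicit rates for common pages.** We evaluate the program for lists, carousels and grids (Table 1). On a list of any length, average regret $\varepsilon$ is reached after $\tilde O(N/\varepsilon^3)$ customers, whereas the general model requires order $KN/\varepsilon^2$. We also give a simple layout on which the average regret stalls over a polynomially long range of horizons (Corollary 2).

**Unknown layouts.** Suppose the platform knows only that the layout has width at most $w$. Our policy KS-UCB shows random displays, keeps the pairs that sell, and runs UCB on them. Its regret is $\tilde O((wN)^{1/3}T^{2/3})$ (Theorem 3).

### 1.2. Related Literature

**Position-aware learning.** MNL bandits without positions were studied by Rusmevichientong et al. (2010) and Agrawal et al. (2019). Learning with multiplicative position effects is treated by Lagrée et al. (2016) in a click model, and by Grant and Leslie (2023) and Luo et al. (2025) under MNL choice. Abeliuk et al. (2016), Aouad and Segev (2021) and Balseiro et al. (2025) study static display problems with known parameters.

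The closest work is Chen et al. (2026). We use their algorithm GP2-UCB as a subroutine and quote their confidence bound. Our lower bound, like theirs, uses the leave-one-out argument of Chen and Wang (2018). To our knowledge, their general-model bound was the best guarantee available for ordinal position effects.

**Table 1.** Minimax regret up to logarithmic factors, for $N\ge4K$. Every entry is also capped at $T$.

| Position effects | Minimax regret | Source |
|---|---|---|
| Arbitrary | $\sqrt{KNT}$ | Chen et al. (2026), with an additive $K^3N$ in the upper bound |
| List, order known or unknown | $\min\{N^{1/3}T^{2/3},\sqrt{KNT}\}$ | Corollary 1, Theorem 3 |
| $w$ equal carousels, known or unknown | $\min\{(wN)^{1/3}T^{2/3},\sqrt{KNT}\}$ | Corollary 1, Theorem 3 |
| $n_1\times n_2$ grid, $n_1\le n_2$ | $\min\{N^{1/4}T^{3/4},(n_1N)^{1/3}T^{2/3},\sqrt{KNT}\}$ | Corollary 1 |
| Any known layout $P$ | $T\,\Gamma_P(N/T)$ | Theorems 1 and 2 |

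**Subsampling and sparse designs.** Working with a random subset of arms is standard in many-armed bandits (Berry et al. 1997, Wang et al. 2008), and the exponent $2/3$ is familiar from discretization (Kleinberg 2004). Here the sampled pairs must contain a near-optimal *matching*. This resembles sparse process flexibility (Chen et al. 2015, 2019) and local sparsification for stochastic matching (Ahmadian et al. 2026). Goel et al. (2010) count violations of Hall's condition by the size of a cut. We follow that strategy, with a count that uses the transitivity of the order. The block shift in Section 4 is the grouping device of Fernandez de la Vega and Lueker (1981).

**Minimax rates as optimization problems.** Hellinger moduli and convex duality determine minimax rates for estimating linear functionals (Donoho and Liu 1991, Juditsky and Nemirovski 2009). Foster et al. (2021) develop a related coefficient for interactive problems. Their general upper bound carries an additional factor for the size of the model class, which is polynomial in $N$ here.

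### 1.3. Notations and Organization

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For an array $x$ and an index set $F$, let $x(F)=\sum_{e\in F}x_e$. For a matrix $Q$, let $Q(A,B)=\sum_{k\in A,\,l\in B}Q_{kl}$. The letter $C$ denotes absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\log(2NT)$.

Section 2 defines the model. Sections 3 and 4 treat known and unknown layouts, and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2. Problem Formulation

There are $N$ products with known revenues $r_i\in[0,1]$, and $K\le N$ positions. A *display* is a matching $M\subseteq[N]\times[K]$. It is *full* if it uses every position. Each pair $e=(i,k)$ has an unknown attraction $v_e\in[0,1]$, and we write $r_e=r_i$.

A customer who is shown $M$ chooses $e\in M$ with probability $v_e/(1+v(M))$ and otherwise buys nothing. The expected revenue and its optimum are
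$$R(M,v)=\frac{\sum_{e\in M}r_ev_e}{1+v(M)},\qquad R^\star=\max_MR(M,v).$$
A policy, possibly randomized, knows $T$ and picks $M_t$ based on the first $t-1$ choices. Its regret is $\mathbb E\sum_{t=1}^T(R^\star-R(M_t,v))$.

### 2.1. Ordinal Position Effects Model

A *layout* is a partial order $P=([K],\preceq)$, where $k\preceq l$ means that $l$ is at least as good as $k$. The model consists of the matrices
$$\mathcal V(P)=\{v\in[0,1]^{N\times K}: v_{ik}\le v_{il}\text{ for all } i \text{ and all } k\preceq l\}.$$
Let $\mathfrak R(P,N,T)$ be the minimax regret over $r\in[0,1]^N$ and $v\in\mathcal V(P)$. The regret of a fixed policy is continuous in $v$, so requiring positive attractions would not change this quantity.

Write ${\uparrow}A=\{l:k\preceq l\text{ for some }k\in A\}$, and call $A$ an *up-set* if $A={\uparrow}A$. A vector $x$ is *monotone* if $x_k\le x_l$ whenever $k\preceq l$. The *width* of $P$ is the largest number of pairwise incomparable positions.

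### 2.2. The Complexity of a Layout

For $a,b\ge0$, let
$$d(a,b)=(\sqrt a-\sqrt b)_+^2=\sup_{0\le x<1}\Big\{xa-\frac{x}{1-x}\,b\Big\}.\tag{1}$$
The second form shows that $d$ is convex and positively homogeneous. For $\eta>0$, define
$$\Gamma_P(\eta)=\max_{\alpha,\beta\in\mathbb R_+^K}\Big\{\sum_k(\alpha_k-\beta_k)\ :\ \sum_k\alpha_k\le1,\quad\sum_{k:\,k\preceq l}d(\alpha_k,\beta_l)\le\eta\ \text{ for all } l\Big\}.\tag{2}$$
Taking $\beta=0$ and a single nonzero $\alpha_k$ shows that $\min\{1,\eta\}\le\Gamma_P(\eta)\le1$.

To interpret (2), suppose ordinary products have attraction $\beta_l$ at position $l$, and each position $k$ has one hidden product with attraction $\alpha_k$ there. That product must have attraction at least $\alpha_k$ at every better position, where it may be noticed. With $\eta=N/T$, the constraint says that rotating the whole catalog through one position for $T$ rounds reveals only a bounded amount of information. The objective is the attraction gained by finding all hidden products.

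## 3. Algorithm Design and Regret Analysis for Known Layouts

Our policy, Shortlist UCB (SL-UCB), uses the layout only once, before the first customer arrives.

> **Algorithm 1: SL-UCB**
> 1. Compute a promotion plan $(Q,y,\varepsilon)$ of minimum cost, as defined in (3). Set $L=\lceil136\log(K+1)+4\log(2T)\rceil$.
> 2. For each position $l$ independently, form a shortlist $S_l\subseteq[N]$.
>    - If $Q_{ll}>1/2$, call $l$ *open* and set $S_l=[N]$.
>    - Otherwise, sort column $l$ of $Q$ as $q_{1l}\ge\dots\ge q_{Kl}$, and let $S_l$ be the union of $L$ independent draws. A draw picks $j\in[K]$ with probability $q_{jl}$ and then includes each product independently with probability $1/j$. With the remaining probability the draw is empty.
> 3. Run GP2-UCB on $E=\{(i,l):i\in S_l\}$.

**UCB on a set of pairs.** We recall GP2-UCB from Chen et al. (2026). Let $n_e$ count the earlier rounds in which $e$ was displayed and the customer chose $e$ or nothing. Let $\hat p_e$ be the fraction of these rounds in which $e$ was chosen. With $\Lambda=\log(3KNT(\lceil\log_2T\rceil+1))$, set
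$$\bar p_e=\min\Big\{\hat p_e+2\sqrt{\hat p_e(1-\hat p_e)\Lambda/n_e}+6\Lambda/n_e,\ \tfrac12\Big\},\qquad\bar v_e=\frac{\bar p_e}{1-\bar p_e},$$
and set $\bar v_e=1$ if $n_e=0$. *GP2-UCB on $E$* offers, in each round, a maximizer of $R(M,\bar v)$ over displays $M\subseteq E$.

We need a regret bound that is sensitive to how much each position matters. Define the *margins* $\mu_i=(r_i-R^\star)_+$ and the *weights* $\omega_{ik}=\mu_iv_{ik}$. These are used only in the analysis.

**Lemma 1.** *Fix $E\subseteq[N]\times[K]$. Let $E_l$ be its pairs at position $l$, and let $g=R^\star-\max_{M\subseteq E}R(M,v)$. The regret of GP2-UCB on $E$ is at most*
$$C\Lambda^2\Big(1+Tg+|E|+\min\Big\{\sqrt{T|E|},\ \sum_l\sqrt{T\,\omega(E_l)}\Big\}\Big).$$

When $E$ contains all pairs, this gives $\tilde O(\sqrt{KNT})$ for every $T$. It removes the additive term of order $K^3N$ in Theorem 2 of Chen et al. (2026).

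**Promotion plans.** A *promotion plan* consists of $\varepsilon\in[0,1]$, $y\in\mathbb R_+^K$ and $Q\in\mathbb R_+^{K\times K}$, with $Q_{kl}=0$ unless $k\preceq l$, such that for all $k$ and $l$,
$$\sum_{l'}Q_{kl'}=1-\varepsilon,\qquad Q_{kl}\le y_l,\qquad\sum_{k'}Q_{k'l}^2\le y_l\Big(1-\sum_{k'}Q_{k'l}\Big).\tag{3}$$
Its *cost* is $T\varepsilon+N\sum_ly_l$. The constraints force every column sum of $Q$ to be at most one.

One may read $Q_{kl}$ as the probability that the product belonging at $k$ is moved to $l$, and $\varepsilon$ as the probability that it is dropped. The number $Ny_l$ is the exploration budget of position $l$. It can be small if $l$ receives products from many positions and keeps some spare capacity.

**Lemma 2.** *There is a promotion plan of cost at most $T\,\Gamma_P(N/T)$.*

Minimizing the cost is a second-order cone program with $O(K^2)$ variables, and a constant-factor approximation suffices. The problem solved in each round is a linear-fractional assignment problem (Balseiro et al. 2025, Chen et al. 2026). Hence SL-UCB runs in polynomial time.

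**Random shortlists.** The platform does not know which product belongs at which position. The next lemma shows that, whichever products these are, the shortlists allow nearly all of them to be promoted.

**Lemma 3.** *Suppose $\varepsilon\le1/4$, and fix distinct products $i_1,\dots,i_K$. For $A\subseteq[K]$, let*
$$\mathcal N(A)=\{l:\ k\preceq l\text{ and }i_k\in S_l\text{ for some }k\in A\}.$$
*With probability at least $1-1/T$, every $A\subseteq[K]$ satisfies $|\mathcal N(A)|\ge(1-2\varepsilon)|A|$.*

The number $L$ of draws does not depend on $\varepsilon$. Controlling each vertex separately by concentration would need order $\varepsilon^{-2}$ draws, and would give the wrong exponent of $T$.

### 3.1. Regret Analysis

**Theorem 1.** *For every layout $P$, all $N\ge K$ and $T\ge1$, and every $r$ and $v\in\mathcal V(P)$, the regret of SL-UCB is at most $C\log^4(2NT)\cdot T\,\Gamma_P(N/T)$.*

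**Theorem 2.** *For every layout $P$ and all $N\ge4K$ and $T\ge1$,*
$$\mathfrak R(P,N,T)\ge\frac1{250}\,T\,\Gamma_P(N/T).$$
*This holds even when all revenues equal one.*

We now evaluate these bounds. In an $n_1\times n_2$ grid, a position is at least as good as another if it is weakly above it and weakly to its left.

**Corollary 1.** *Let $P$ consist of $w$ mutually incomparable $n_1\times n_2$ grids with $n_1\le n_2$, so that $K=wn_1n_2$. If $N\ge4K$, then*
$$\mathfrak R(P,N,T)=\tilde\Theta\Big(\min\big\{T,\ (wN)^{1/4}T^{3/4},\ (wn_1N)^{1/3}T^{2/3},\ \sqrt{KNT}\big\}\Big).$$

Carousels are the case $n_1=1$, in which the second term is redundant. A list is the case $w=n_1=1$. Its regret is $\tilde\Theta(N^{1/3}T^{2/3})$ throughout $N\le T\le K^3N$. Beyond that horizon, the ordinal assumption gives no improvement over the general model.

**Corollary 2.** *Let $P$ be a list of $K-m$ positions followed by $m\le K/2$ mutually incomparable footer positions, each worse than the whole list. If $N\ge4K$, then*
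$$\mathfrak R(P,N,T)=\tilde\Theta\Big(\min\{T,N^{1/3}T^{2/3},\sqrt{KNT}\}+\frac mK\min\{T,\sqrt{KNT}\}\Big).$$

For $m>K^{2/3}$, the average regret first decreases, then stays at $\tilde\Theta(m/K)$ for $(K/m)^3N\le T\le KN$, and then decreases again.

## 4. Algorithm Design and Regret Analysis for Unknown Layouts

The order in which customers favor positions need not be the order in which the page is drawn. Suppose now that the platform knows only an upper bound $w$ on the width of $P$. For $w=1$, this says that the products agree on some unknown ranking of the positions.

The platform can no longer compute a promotion plan. Keep-what-Sells UCB (KS-UCB) instead lets purchases select the pairs. Index the products so that $r_1\ge\dots\ge r_N$.

> **Algorithm 2: KS-UCB** (stop after $T$ customers)
> 1. Set $s=\lceil w^{2/3}(T/N)^{1/3}\rceil$ and $E=\emptyset$.
> 2. Run $2Ns$ independent *cycles*. A cycle starts from a uniformly random full display and ends at the first no-purchase. Whenever a customer buys $(i,k)$, add this pair to $E$, remove all products $j\ge i$ from the display, and show the remainder to the next customer.
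> 3. Run GP2-UCB on $E$ with fresh counters.

The removal rule prevents attractive products of low revenue from masking profitable ones. As a result, each pair is sampled at a rate at least proportional to its unknown weight.

**Lemma 4.** *The expected number of sales in a cycle is at most $\log(1+K)$. For every $F\subseteq[N]\times[K]$, the probability that a cycle sells no pair of $F$ is at most $\exp(-\omega(F)/(2N))$.*

### 4.1. Regret Analysis

**Theorem 3.** *For every layout $P$ of width at most $w$, all $N\ge K$ and $T\ge1$, and every $r$ and $v\in\mathcal V(P)$, the regret of KS-UCB is at most $C\log^4(2NT)\,(wN)^{1/3}T^{2/3}$.*

The platform can choose in advance between KS-UCB and GP2-UCB on all pairs. This gives regret $\tilde O(\min\{T,(wN)^{1/3}T^{2/3},\sqrt{KNT}\})$. By Corollary 1, that rate cannot be improved for $w$ equal carousels with $N\ge 4K$, even if the layout is revealed.

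## 5. Conclusion

Agreement on which positions are better does not reduce the number of parameters in the general position effects model, but it changes the minimax regret. The program (2) gives this regret for every layout and horizon, up to logarithmic factors. Its solution yields the hard instances, and its dual yields the shortlists.

Our results are theoretical, and we have not optimized the constants or the logarithms. The lower bound requires $N\ge4K$. For unknown layouts we have determined the worst case at each width. Whether every individual layout can be learned at its own rate when the positions are unlabeled remains open.

---

# Supplementary Materials

## EC.1. Technical Lemmas

**Lemma EC.1** (Chen et al. 2026, Lemma 4, with a union bound over pairs). *Let $p_e=v_e/(1+v_e)$. Under any policy, with probability at least $1-1/T$, for all rounds $t\le T$ and all pairs with $n_e>0$,*
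$$p_e\le\bar p_e\le p_e+4\sqrt{p_e(1-p_e)\Lambda/n_e}+14\Lambda/n_e.$$

The cited lemma assumes $v_e>0$. For $v_e=0$ the claim is immediate, because $\hat p_e=0$.

We also use the standard linearization of MNL revenue (Rusmevichientong et al. 2010). For every display $M$ and every real $\lambda$,
$$(1+v(M))\,(\lambda-R(M,v))=\lambda-\sum_{e\in M}(r_e-\lambda)v_e.\tag{EC.1}$$

**Lemma EC.2.** *Every display $M$ contains a display $M'$ with $\omega(M)\le R(M',v)\le R^\star$. Some full display $M^\star$ has $\omega(M^\star)=R^\star$.*

*Proof.* Let $M'=\{e\in M:r_e>R^\star\}$. By (EC.1),
$$R^\star-\omega(M)=(1+v(M'))(R^\star-R(M',v))\ge R^\star-R(M',v)\ge0.$$
For an optimal $M$, (EC.1) gives $R^\star=\sum_{e\in M}(r_e-R^\star)v_e\le\omega(M)$. Extending $M$ to a full display does not decrease $\omega$. ∎

**Lemma EC.3.** *Program (2) has an optimal solution in which $\alpha$ and $\beta$ are monotone.*

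*Proof.* Start from any optimal solution and replace each $\beta_l$ by $\min_{l'\succeq l}\beta_{l'}$. If the minimum is attained at $l'$, the new sum in the constraint at $l$ is part of the old sum at $l'$. So feasibility is preserved, and the objective does not decrease.

Next, if $k\prec k'$ and $\alpha_k>\alpha_{k'}$, swap the two values. Every constraint that involves $k'$ also involves $k$, so no constraint sum increases. Let $\rho$ be a strictly increasing function on $P$. Each swap increases $\sum_k\rho(k)\alpha_k$, so the process terminates. ∎

## EC.2. Proofs Omitted in Section 3

### EC.2.1. Proof of Lemma 1

The failure of the event in Lemma EC.1 contributes at most $1$ to the regret. The map $x\mapsto x/(1-x)$ is increasing and $4$-Lipschitz on $[0,1/2]$. Hence, on that event, $0\le\bar v_e-v_e\le f_e(n_e)$, where
$$f_e(0)=1,\qquad f_e(n)=16\sqrt{v_e\Lambda/n}+56\Lambda/n\quad(n\ge1).$$

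Let $R_E=R^\star-g$ and $\lambda_t=R(M_t,\bar v)$. Take a display that is optimal for $v$ within $E$, and delete its pairs with $r_e<R_E$. The remaining pairs satisfy
$$\sum(r_e-R_E)\bar v_e\ge\sum(r_e-R_E)v_e\ge R_E,$$
so $\lambda_t\ge R_E$ by (EC.1). Now apply (EC.1) to $M_t$ with $\lambda=\lambda_t$, once for $\bar v$ and once for $v$. This gives
$$R_E-R(M_t,v)\le\lambda_t-R(M_t,v)=\frac{\sum_{e\in M_t}(r_e-\lambda_t)(\bar v_e-v_e)}{1+v(M_t)}\le\sum_{e\in M_t}\frac{m_ef_e(n_e)}{1+v(M_t)},$$
where $m_e=(r_e-R_E)_+\le\min\{1,\mu_i+g\}$ for $e=(i,k)$.

If $e\in M_t$, its counter increases in round $t$ with conditional probability $(1+v_e)/(1+v(M_t))\ge1/(1+v(M_t))$. Let $\nu_e$ be the expectation of its final value $n_e^{\rm fin}$. Summing over rounds and using Jensen's inequality and $1+\log T\le\Lambda$, the regret is at most
$$1+Tg+\sum_{e\in E}m_e\,\mathbb E\sum_{n<n_e^{\rm fin}}f_e(n)\le1+Tg+57\Lambda^2|E|+32\sqrt\Lambda\sum_{e\in E}m_e\sqrt{v_e\nu_e}.$$

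We have $\nu(E_l)\le T$ for each $l$, and
$$\sum_ev_e\nu_e=\mathbb E\sum_t\sum_{e\in M_t}\frac{v_e(1+v_e)}{1+v(M_t)}\le2T.$$
By Cauchy–Schwarz and $m_e\le1$, the sum $\sum_e m_e\sqrt{v_e\nu_e}$ is at most $\sqrt{2T|E|}$. Using instead $m_e\le\mu_i+g$ and $\mu_i^2\le\mu_i$, it is at most
$$\sum_l\sqrt{T\omega(E_l)}+g\sqrt{2T|E|}\le\sum_l\sqrt{T\omega(E_l)}+Tg+|E|.\qquad∎$$

### EC.2.2. Proof of Lemma 2

Let $\eta=N/T$. Program (2) is convex, and its constraints are strict at the origin. By Lagrangian duality there are $\varepsilon\ge0$ and $y\in\mathbb R_+^K$ such that, for all $\alpha,\beta\ge0$,
$$\varepsilon+\eta\sum_ly_l+\Big[(1-\varepsilon)\sum_k\alpha_k-\sum_l\beta_l-\sum_{k\preceq l}y_l\,d(\alpha_k,\beta_l)\Big]\le\Gamma_P(\eta).$$
Taking $\alpha=\beta=0$ gives the cost bound, and also $\varepsilon\le1$. The bracket is positively homogeneous and bounded above, so it is never positive.

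Since $x/(1-x)\ge x+x^2$, formula (1) gives $d(a,b)\le\max_{x\in[0,1]}\{xa-(x+x^2)b\}$. For $x=(x_{kl})_{k\preceq l}$ with entries in $[0,1]$, define
$$\Phi(\alpha,\beta;x)=(1-\varepsilon)\sum_k\alpha_k-\sum_l\beta_l-\sum_{k\preceq l}y_l\big(x_{kl}\alpha_k-(x_{kl}+x_{kl}^2)\beta_l\big).$$
Then $\min_x\Phi\le0$ for every $(\alpha,\beta)$ in the unit simplex of $\mathbb R^{2K}$. The function $\Phi$ is linear in $(\alpha,\beta)$ and convex in $x$. By the minimax theorem, a single $x$ satisfies $\Phi\le0$ on the whole simplex. At the vertices of the simplex this says
$$\sum_{l:\,l\succeq k}y_lx_{kl}\ge1-\varepsilon\ \text{ for all }k,\qquad\sum_{k:\,k\preceq l}y_l(x_{kl}+x_{kl}^2)\le1\ \text{ for all }l.$$
Thus $Q_{kl}=y_lx_{kl}$ satisfies the two inequalities in (3). Scaling each row down to have sum $1-\varepsilon$ preserves them. ∎

### EC.2.3. Proof of Lemma 3

We assign a cost to every possible violation. A violation of high cost is unlikely, and one of low cost has a short description.

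**Step I: obstacles and their probabilities.** Let $O$ be the set of open positions. Call a pair $(A,Z)$ of subsets of $[K]$ an *obstacle* if
$$|Z|<(1-2\varepsilon)|A|\qquad\text{and}\qquad Z\cap O=O\cap{\uparrow}(A\setminus O).\tag{EC.2}$$

Suppose $|\mathcal N(A_0)|<(1-2\varepsilon)|A_0|$. Put $W_0={\uparrow}(A_0\setminus O)$ and $A=A_0\cap W_0$. The positions in $A_0\setminus W_0$ are open, so they belong to $\mathcal N(A_0)$. They do not belong to $\mathcal N(A)\subseteq W_0$. Therefore
$$|\mathcal N(A)|\le|\mathcal N(A_0)|-|A_0\setminus W_0|<(1-2\varepsilon)|A|.$$
Moreover $A\setminus O=A_0\setminus O$, and $\mathcal N(A)$ contains every open position of $W_0$. So $(A,\mathcal N(A))$ is an obstacle. It suffices to bound the probability that $\mathcal N(A)\subseteq Z$ for some obstacle $(A,Z)$.

Define the sorted entries $q_{jl}$ for open positions too. Set $q_{K+1,l}=0$ and $G_l(n)=\sum_{j\le n}q_{jl}$. One draw for position $l$ meets a given set of $n$ products with probability at least
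$$\sum_{j\le n}q_{jl}\big(1-(1-1/j)^n\big)\ge G_l(n)/2.$$
So $S_l$ misses that set with probability at most $e^{-LG_l(n)/2}$. This bound holds trivially for open $l$.

For an obstacle $(A,Z)$, let $n_l=|\{k\in A:k\preceq l\}|$, and define its *cost* as $c=\sum_{l\notin Z}G_l(n_l)$. The shortlists are independent, so
$$\mathbb P(\mathcal N(A)\subseteq Z)\le e^{-Lc/2}.\tag{EC.3}$$

**Step II: $A$ is close to an up-set.** Fix an obstacle of cost $c$. The column sums of $Q$ are at most one, so
$$c\ge Q(A,Z^c)\ge(1-\varepsilon)|A|-|Z|.$$
The integer $|A|-|Z|$ exceeds $2\varepsilon|A|$. It follows that $c\ge1/2$ and $c\ge\varepsilon|A|$. Also,
$$Q(A^c,Z)\le|Z|-Q(A,Z)=|Z|-(1-\varepsilon)|A|+Q(A,Z^c)\le c.$$

For $l\notin Z$, let $\theta_l=q_{n_l+1,l}$, so that $G_l(n_l)=n_l\theta_l+\sum_k(Q_{kl}-\theta_l)_+$. Define
$$t_k=\sum_{l\notin Z,\ l\succeq k}\theta_l,\qquad u_k=\sum_{l\notin Z}(Q_{kl}-\theta_l)_+.$$
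Then $\sum_{k\in A}t_k+\sum_{k\in[K]}u_k=c$, and $Q(k,Z^c)\le t_k+u_k$ for every $k$.

Let $U=\{k:t_k\le1/4\}$. By transitivity, $t_k\ge t_{k'}$ when $k\preceq k'$, so $U$ is an up-set. Since $\sum_{k\in A}t_k\le c$, we have $|A\setminus U|\le4c$. For $k\in U$,
$$3/4\le1-\varepsilon\le Q(k,Z)+1/4+u_k.$$
Summing over $k\in U\setminus A$ gives $|U\setminus A|/2\le Q(A^c,Z)+\sum_ku_k\le2c$. In summary,
$$|A\setminus U|\le4c,\qquad|U\setminus A|\le4c,\qquad\varepsilon|U|\le\varepsilon|A|+4\varepsilon c\le2c.\tag{EC.4}$$

**Step III: a short description of the obstacle.** For any up-set $W$, all the mass in the rows of $W$ lies in the columns of $W$. Hence
$$\sum_{l\in W}\big(1-Q(W,l)\big)=\varepsilon|W|,\tag{EC.5}$$
and every term of this sum is nonnegative. Taking $W=U$ gives
$$|U\setminus Z|\le\varepsilon|U|+Q(U,Z^c)\le2c+Q(A,Z^c)+|U\setminus A|\le7c.$$
Thus $|A\setminus Z|\le11c$. Since $|Z|<|A|$, we get $|A\triangle Z|\le22c$.

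Now take $W={\uparrow}(U\setminus O)\subseteq U$, and let $Y$ be its set of minimal elements. No $l\in Y$ is open, so $Q(W,l)=Q_{ll}\le1/2$ for $l\in Y$. By (EC.4) and (EC.5), $|Y|\le2\varepsilon|W|\le4c$.

The three sets $Y$, $A\triangle U$ and $A\triangle Z$ determine the obstacle:

1. $Y$ determines $U\setminus O=({\uparrow}Y)\setminus O$.
2. Together with $A\triangle U$, this determines $A\setminus O$.
3. By (EC.2), $A\setminus O$ determines $Z\cap O$.
4. The set $A\triangle Z$ then determines $Z\setminus O$ and $A\cap O$.

The three sets have sizes at most $4c$, $8c$ and $22c$. So for each integer $m\ge1$, at most $(K+1)^{34m}$ obstacles have $c\le m$.

**Step IV: union bound.** If $\lceil c\rceil=m$, then $c\ge m/2$, because $c\ge1/2$. By (EC.3) and the choice of $L$, the failure probability is at most
$$\sum_{m\ge1}(K+1)^{34m}e^{-Lm/4}\le\sum_{m\ge1}(2T)^{-m}\le1/T.\qquad∎$$

### EC.2.4. Proof of Theorem 1

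Write $\Gamma=\Gamma_P(N/T)$ and $H=\sum_{j\le K}1/j$. By Lemma 2, $T\varepsilon+N\sum_ly_l\le T\Gamma$. If $\varepsilon>1/4$, the regret is at most $T\le4T\Gamma$. Assume therefore that $\varepsilon\le1/4$. We apply Lemma 1 conditionally on $E$ and bound the expectation of each term.

**Step I: the approximation gap.** Let $M^\star=\{(i_k,k):k\in[K]\}$ be the display from Lemma EC.2. Consider the bipartite graph on two copies of $[K]$ that joins $k$ to $l$ when $k\preceq l$ and $i_k\in S_l$.

On the event of Lemma 3, the max-flow min-cut theorem gives a fractional matching in this graph in which every left vertex has degree $1-2\varepsilon$. It is a convex combination of matchings. So some matching covers a set $B$ of left vertices with $\sum_{k\in B}\omega_{i_kk}\ge(1-2\varepsilon)R^\star$.

Place each $i_k$, $k\in B$, at the position matched to $k$. This gives a display $M\subseteq E$. Since $v\in\mathcal V(P)$, we have $\omega(M)\ge(1-2\varepsilon)R^\star$. By Lemma EC.2, $g\le2\varepsilon$ on this event. Hence $T\,\mathbb Eg\le2T\Gamma+1$.

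**Step II: the number of pairs.** If $l$ is not open, then
$$\mathbb E|S_l|\le NL\sum_jq_{jl}/j\le NLHy_l.$$
If $l$ is open, then $y_l\ge Q_{ll}>1/2$, and the same bound holds. Hence $\mathbb E|E|\le LH\cdot T\Gamma$.

**Step III: the estimation term.** Let $\pi_l=\frac1N\sum_i\omega_{il}$. The vector $\pi$ is monotone. Its sum is the expected weight of a uniformly random full display, so $\sum_l\pi_l\le1$ by Lemma EC.2. Let $\sigma_l=1-\sum_kQ_{kl}$. Then
$$\sum_l\pi_l\sigma_l=\sum_l\pi_l-\sum_{k\preceq l}Q_{kl}\pi_l\le\sum_l\pi_l-\sum_{k\preceq l}Q_{kl}\pi_k=\varepsilon\sum_k\pi_k\le\varepsilon.$$

For a position that is not open, we use subadditivity of the square root, then Jensen's inequality, then Cauchy–Schwarz and (3):
$$\mathbb E\sqrt{\omega(E_l)}\le L\sum_jq_{jl}\sqrt{N\pi_l/j}\le L\Big(HN\pi_l\sum_kQ_{kl}^2\Big)^{1/2}\le L\sqrt{HN\pi_l\,y_l\sigma_l}.$$
For an open position, $\omega(E_l)=N\pi_l$ and $y_l\sigma_l\ge Q_{ll}^2>1/4$, so the final bound again holds. By Cauchy–Schwarz,
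$$\mathbb E\sum_l\sqrt{T\omega(E_l)}\le L\sqrt H\,\Big(T\varepsilon\cdot N\sum_ly_l\Big)^{1/2}\le L\sqrt H\cdot T\Gamma.$$

**Step IV: conclusion.** We have $T\Gamma\ge\min\{T,N\}\ge1$. Lemma 1 therefore bounds the regret by $C\Lambda^2LH\cdot T\Gamma$. Each of $\Lambda$, $L$ and $H$ is $O(\log(2NT))$. ∎

### EC.2.5. Proof of Theorem 2

Let $\eta=N/T$, and let $(\alpha,\beta)$ be a monotone optimal solution of (2), given by Lemma EC.3. Put $\Delta_k=(\alpha_k-\beta_k)_+$ and $D=\sum_k\Delta_k$. Then $\Gamma_P(\eta)\le D\le1$ and $\sum_k\beta_k\le1$.

**Step I: information per hidden product.** Program (2) limits the information available at each position. We need to limit the information about each hidden product, and halving the gaps achieves this on average. Set
$$b_k=\beta_k/36,\qquad a_k=b_k+\Delta_k/72.$$
Suppose $k\preceq l$ and $a_k>b_l$. Since $b_l\ge b_k$, we have $\Delta_k>0$ and $\alpha_k-\Delta_k/2>\beta_l$. Monotonicity of $\alpha$ then gives $\Delta_l\ge\alpha_k-\beta_l>\Delta_k/2$. Also $d(a_k,b_l)\le d(\alpha_k,\beta_l)/36$. All other pairs $k\preceq l$ have $d(a_k,b_l)=0$. Hence
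$$\sum_k\Delta_k\sum_{l:\,l\succeq k}d(a_k,b_l)\le\sum_l\frac{2\Delta_l}{36}\sum_{k:\,k\preceq l}d(\alpha_k,\beta_l)\le\frac{\eta D}{18}.\tag{EC.6}$$

**Step II: the instances.** Let all revenues equal one. Draw distinct products $I_1,\dots,I_K$ uniformly at random, and set
$$v_{il}=\begin{cases}\max\{a_k,b_l\}&\text{if }i=I_k\text{ and }k\preceq l,\\ b_l&\text{otherwise.}\end{cases}$$
Then $v\in\mathcal V(P)$, and $v_{I_kl}\le b_l+\Delta_k/72$ for all $l$.

The display $\{(I_k,k):k\in[K]\}$ has total attraction $V^\star=\sum_ka_k\le1/24$. Any display $M$ satisfies
$$V^\star-v(M)\ge\frac1{72}\sum_{k:\ I_k\text{ not shown in }M}\Delta_k.$$
Revenue equals $v(M)/(1+v(M))$, and $x/(1+x)$ has derivative at least $(24/25)^2$ on $[0,1/24]$. Let $X_i$ be the fraction of rounds in which product $i$ is shown. The regret, averaged over the instances, is at least
$$\Big(\frac{24}{25}\Big)^2\frac T{72}\sum_k\Delta_k\,(1-\mathbb EX_{I_k}).\tag{EC.7}$$

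**Step III: change of measure.** Fix $k$ and condition on $(I_{k'})_{k'\ne k}$. Then $I_k$ is uniform on a set $J$ of $N-K+1\ge3N/4\ge3K$ products. Let $\mathbb P_i$ be the law of the interaction when $I_k=i$. Let $\mathbb P_0$ be its law when every product of $J$ has attractions $(b_l)_l$. Since $\sum_iX_i\le K$, the average of $\mathbb E_0X_i$ over $i\in J$ is at most $1/3$.

The choice distributions under $\mathbb P_0$ and $\mathbb P_i$ differ only when $i$ is shown at some $l\succeq k$ with $a_k>b_l$. In such a round write $a=a_k$ and $b=b_l$, and let $W\ge1$ be the MNL denominator under $\mathbb P_0$. With $0\log0=0$, the Kullback–Leibler divergence of the round is
$$\log\frac{W+a-b}W+\frac bW\log\frac ba\le\frac{a-b+2b(\sqrt{b/a}-1)}W=\frac{(1+2\sqrt{b/a})\,d(a,b)}W\le3\,d(a,b).$$
Each position holds at most one product per round. The chain rule therefore gives
$$\frac1{|J|}\sum_{i\in J}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\frac{3T}{|J|}\sum_{l:\,l\succeq k}d(a_k,b_l)\le\frac4\eta\sum_{l:\,l\succeq k}d(a_k,b_l)=:\kappa_k.$$
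By Pinsker's and Jensen's inequalities, $\mathbb EX_{I_k}\le1/3+\sqrt{\kappa_k/2}$.

**Step IV: conclusion.** By (EC.6), $\sum_k\Delta_k\kappa_k/2\le D/9$. Cauchy–Schwarz gives $\sum_k\Delta_k\sqrt{\kappa_k/2}\le D/3$. So the sum in (EC.7) is at least $D/3$, and the average regret is at least
$$(24/25)^2\,TD/216\ge T\,\Gamma_P(\eta)/250.\qquad∎$$

### EC.2.6. Proofs of Corollaries 1 and 2

By Theorems 1 and 2, it suffices to evaluate $\Gamma_P(\eta)$ at $\eta=N/T$.

**Lemma EC.4.**

*(a) Let $Q\ge0$ be supported on pairs $k\preceq l$, with row sums in $[1-\varepsilon,1]$ and column sums at most one. Put $B(Q)=\sum_l\max_kQ_{kl}$. Then $\Gamma_P(\eta)\le\varepsilon+2\sqrt{\eta B(Q)}$.*

*(b) If an up-set $U$ has $m\ge1$ elements and no chain of more than $h$ elements, then $\Gamma_P(\eta)\ge\frac12\min\{1/h,\sqrt{m\eta}\}$.*

*Proof.* (a) We have $a-b\le2\sqrt{a\,d(a,b)}$ for all $a,b\ge0$. For feasible $(\alpha,\beta)$, Cauchy–Schwarz gives
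$$\sum_k(\alpha_k-\beta_k)\le\varepsilon+\sum_{k,l}Q_{kl}(\alpha_k-\beta_l)\le\varepsilon+2\Big(\sum_{k,l}Q_{kl}\alpha_k\sum_{k,l}Q_{kl}\,d(\alpha_k,\beta_l)\Big)^{1/2}\le\varepsilon+2\sqrt{\eta B(Q)}.$$

(b) Let $\delta$ be the claimed bound. For $k\in U$, let $j(k)\in[h]$ be the size of the longest chain whose worst element is $k$. Set
$$\alpha_k=\frac{(1-(j(k)-1)\delta)^2}m,\qquad\beta_k=\frac{(1-j(k)\delta)^2}m$$
on $U$, and set both to zero elsewhere. Then $\alpha_k\le\beta_l$ whenever $k\prec l$. The only nonzero term in the constraint at $l$ is therefore $d(\alpha_l,\beta_l)\le\delta^2/m\le\eta$. Each $k\in U$ contributes $\delta(2-(2j(k)-1)\delta)/m\ge\delta/m$ to the objective. ∎

*Proof of Corollary 1.* Define
$$m(h)=w\min\{n_1,h\}\min\{n_2,h\}=\min\{wh^2,\,wn_1h,\,K\},$$
$$\gamma=\min\{1,\,(w\eta)^{1/4},\,(wn_1\eta)^{1/3},\,(K\eta)^{1/2}\}.$$
Then $\eta\,m(1/\gamma)\ge\gamma^2$, with equality if $\gamma<1$. We show that $\gamma/8\le\Gamma_P(\eta)\le(6+2\log K)\gamma$.

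For the lower bound, let $h=\lceil1/\gamma\rceil\le2/\gamma$. The positions that lie in the first $h$ rows and the first $h$ columns of their grid form an up-set. It has $m(h)\ge m(1/\gamma)$ elements and no chain of more than $2h$ elements. Lemma EC.4(b) gives $\Gamma_P(\eta)\ge\gamma/8$.

For the upper bound we may assume $\gamma<1$. First consider a list $1,\dots,n$, with $1$ the best position. Let $x_k$ be uniform on $(k-1,k]$, let $\xi$ be independent and uniform on $[1-\gamma,1]$, and set
$$Q_{kl}=(1-\gamma)\,\mathbb P(\lceil\xi x_k\rceil=l).$$
This matrix is supported on $l\le k$ and has row sums $1-\gamma$. Its column sums are at most $(1-\gamma)\mathbb E[1/\xi]\le1$.

For $l\ge2$, the event $\lceil\xi x_k\rceil=l$ requires $x_k>l-1$. Given such an $x_k$, the variable $\xi x_k$ is uniform on an interval of length at least $\gamma(l-1)$. So $Q_{kl}\le1/(\gamma(l-1))$, and $B(Q)\le(2+\log n)/\gamma$. Using the identity matrix instead when $n\le1/\gamma$, we obtain $B(Q)\le(2+\log K)\min\{n,1/\gamma\}$.

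On each grid, take the Kronecker product of the matrices for $n_1$ and $n_2$. The resulting matrix on $P$ has row sums in $[1-2\gamma,1]$, column sums at most one, and $B\le(2+\log K)^2\,m(1/\gamma)$. Lemma EC.4(a) completes the proof. ∎

*Proof of Corollary 2.* Let $P'$ be the list alone, and let $\phi=\frac mK\min\{1,\sqrt{K\eta}\}$.

Take a monotone optimal solution for $P$. Its restriction to the list is feasible for $P'$. At a footer position, monotonicity gives $\alpha_k\le1/(K-m)\le2/K$, and the constraint at $k$ gives $\alpha_k-\beta_k\le\min\{\alpha_k,2\sqrt{\alpha_k\eta}\}$. Hence $\Gamma_P(\eta)\le\Gamma_{P'}(\eta)+3\phi$.

Conversely, extending a solution for $P'$ by zeros shows that $\Gamma_P(\eta)\ge\Gamma_{P'}(\eta)$. Next take $\alpha=1/K$ everywhere, $\beta=1/K$ on the list, and $\beta=(K^{-1/2}-\eta^{1/2})_+^2$ on the footer. This solution is feasible and shows that $\Gamma_P(\eta)\ge\phi$. The value $\Gamma_{P'}(\eta)$ was computed in the previous proof. ∎

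## EC.3. Proofs Omitted in Section 4

### EC.3.1. Proof of Lemma 4

Condition on the initial display $M=\{e_1,\dots,e_K\}$, listed by increasing product index. Put $W_j=1+v_{e_1}+\dots+v_{e_j}$, with $W_0=1$, and $z_j=v_{e_j}/W_j$. When $\{e_1,\dots,e_m\}$ is shown, $e_j$ is bought with probability
$$\frac{v_{e_j}}{W_m}=z_j\prod_{j<j'\le m}(1-z_{j'}).$$
The cycle can therefore be generated by tossing independent coins with success probabilities $z_K,\dots,z_1$, in that order. The pairs sold are the successes. This is the classical independence of record indicators (Nevzorov 2001).

Since $z_j\le\log(W_j/W_{j-1})$, the expected number of sales is at most $\log W_K\le\log(1+K)$.

Let $\mu$ be the margin of the product in $e_j$. The products in $e_1,\dots,e_j$ all have margin at least $\mu$. By Lemma EC.2,
$$\mu W_j\le\mu+\omega(M)\le\mu+R^\star\le1,$$
so $z_j\ge\omega_{e_j}$. Given $M$, the probability of no sale in $F$ is thus at most
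$$e^{-\omega(F\cap M)}\le1-\omega(F\cap M)/2,$$
where we used $\omega(M)\le1$. Each pair belongs to $M$ with probability $1/N$, so $\mathbb E\,\omega(F\cap M)=\omega(F)/N$. The claim follows. ∎

### EC.3.2. Proof of Theorem 3

If $T\le wN$, the regret is at most $T\le(wN)^{1/3}T^{2/3}$. Assume $T>wN$.

For the analysis, complete all cycles even if they extend past the horizon, and then run GP2-UCB for $T$ further rounds. This can only increase the regret. By Lemma 4, both $|E|$ and the total length of the cycles have expectation at most $2Ns(1+\log(1+K))$. Moreover, for every set $F$ of pairs,
$$\mathbb P(E\cap F=\emptyset)\le e^{-s\,\omega(F)}.\tag{EC.8}$$

**Step I: grouping the optimal display.** Let $M^\star=\{(i_k,k):k\in[K]\}$ be the display from Lemma EC.2. Put $J=\lceil\log_2(KT)\rceil$ and $L'=8\log(2KT)$. Discard the pairs of $M^\star$ whose weight is at most $2^{-J}$. Their total weight is at most $1/T$.

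By Dilworth's theorem (Dilworth 1950), $P$ can be partitioned into at most $w$ chains. Group the remaining pairs by the chain containing their position and by the index $j\in[J]$ for which their weight lies in $(2^{-j},2^{1-j}]$. There are at most $wJ$ groups. For a group with index $j$, let $b=\lceil2^jL'/s\rceil$.

If $b=1$, we leave its pairs in place. By (EC.8), each is missing from $E$ with probability at most $e^{-L'}\le1/(KT)$.

If $b\ge2$, then $b\le2^{j+1}L'/s$. List the pairs of the group from best position to worst, and cut the list into blocks of size $b$ and a remainder of size less than $b$. Discard the products in the first block and in the remainder. This loses weight at most $2b\cdot2^{1-j}\le8L'/s$.

**Step II: shifting each block.** We match the products of each later block to the positions of the preceding block. No product loses weight by such a move. In particular, each of the $b^2$ candidate pairs $e$ has $s\,\omega_e\ge s2^{-j}\ge L'/b$.

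Suppose $E$ contains no perfect matching among these pairs. By Hall's theorem, there are $x\ge1$ products and $x'\ge1$ positions, with $x+x'=b+1$, that span no pair of $E$. Let $u=\min\{x,x'\}$, so that $xx'\ge ub/2$. For a given $u$, the number of such choices is at most $2\binom bu\binom b{u-1}\le2K^{2u}$. By (EC.8), the failure probability for this block is at most
$$2\sum_{u\ge1}K^{2u}e^{-L'u/2}\le\frac1{KT}.$$

There are at most $K$ blocks and unmoved pairs in total. So with probability at least $1-1/T$, the set $E$ contains a display of weight at least $R^\star-8wJL'/s-1/T$. By Lemma EC.2,
$$\mathbb Eg\le8wJL'/s+2/T.$$

**Step III: conclusion.** Add the expected length of the cycles to the bound of Lemma 1, using its $\sqrt{T|E|}$ term and Jensen's inequality. The regret is at most
$$C\log^4(2NT)\Big(1+\frac{wT}s+Ns+\sqrt{TNs}\Big).$$
Since $T>wN$, we have $w^{2/3}(T/N)^{1/3}\le s\le2w^{2/3}(T/N)^{1/3}$. Each term in the parentheses is then at most $2(wN)^{1/3}T^{2/3}$. ∎
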